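\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ru}{\mathrm{U}}
\newcommand{\sij}{\mathrm{ps}\text{-}\mathrm{IJ}}
\newcommand{\hsij}{\widehat{\sij}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\done}{\hfill$\blacksquare$\par}

\title{\bf Pairs, Blocks, and the Consistency of the Infinitesimal Jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
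\maketitle

\begin{abstract}
The infinitesimal jackknife (IJ) is a standard way to attach standard errors to
subsampled ensembles such as random forests. Peng, Mentch and Stefanski studied its
consistency for complete and incomplete generalized U-statistics by expanding the
estimator in Hoeffding components of every order. We give a proof that needs no such
expansion. Bessel's inequality for random signs, followed by an average over disjoint
blocks, bounds the whole nonlinear part of the estimator at once. The triangle
inequality then gives one finite sample bound for both the complete and the incomplete
case. The original statement omits two conditions that its proof uses: a vanishing
subsampling fraction and a Lindeberg condition. We show that under the stated
hypotheses these two are together necessary and sufficient, so the theorem is obtained
in every case in which it is true.
\end{abstract}

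\section{Introduction}

Many modern predictors are built by fitting a base learner to subsamples of the data
and averaging the results. Estimating the variance of such an average by a second round
of resampling is expensive. The infinitesimal jackknife \cite{Jaeckel}, in the form
given by Efron \cite{Efron} and applied to forests in \cite{WHE}, avoids this cost. For
each observation one computes the covariance between the base estimates and the number
of times that observation was drawn, and one adds up the squares.

The theory for this estimator rests on the link between subsampled ensembles and
U-statistics whose order $k$ grows with the sample size $n$ \cite{MH,PCM}. Wager and
Athey \cite{WA} proved consistency for certain forests built on all subsamples. Peng,
Mentch and Stefanski \cite{PMS}, who call the subsampled estimator the pseudo
infinitesimal jackknife, treated general randomized kernels and ensembles that use only
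some of the subsamples. Their consistency theorem, which is stated in a complete and an
incomplete form (Theorems 6 and 7 of \cite{PMS})\footnote{All statements and numbers
that we quote from \cite{PMS} are those of the arXiv version of June 2021.}, is our
subject here. More recently, Juergens \cite{Juergens} obtained parallel results for the
ordinary and delete-$d$ jackknife. Each of these consistency proofs goes through the
H-decomposition \cite{Hoeffding48}: the estimator is expanded in orthogonal terms of
orders $1,\dots,k$, and the weight of each order is computed and bounded.

A shorter route is known when the base learner is itself nearly linear. Li \cite{Li}
treats that case using the covariance matrix of the inclusion indicators, which also
governs the stability bound of Soloff, Barber and Willett \cite{SBW}. Applied to the
nonlinear part of the kernel, this route gains one factor of $k/n$. The theorem of
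\cite{PMS} allows base learners that are far from linear, and it needs the factor
$(k/n)^2$.

In this paper we obtain that factor from two elementary facts. The estimator is
determined by the average effect of swapping one observation for another. Among $k$
disjoint pairs of observations, the $k$ swap effects are coefficients in an orthonormal
system, so each carries at most a $1/k$ share of the second moment. A sample of size
$n$ has room for about $n/(2k)$ conditionally independent copies of this experiment, so
averaging improves $1/k$ to a multiple of $1/n$. No component of order two or higher is
ever defined, and no sum of binomial coefficients appears. The tools themselves are
classical. Choosing one member of each pair by a random sign is the usual symmetrization
device (see \cite{SZ} for a recent use), and averaging over disjoint blocks is due to
Hoeffding \cite{Hoeffding63}. We have not seen them combined for this purpose.

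The theorem also needs a correction. The proof in \cite{PMS} lets $(n-k)^2/n^2$ tend to
one and applies a law of large numbers to a triangular array, and neither step follows
from the stated hypotheses. Juergens \cite{Juergens} isolated the second requirement,
and in his jackknife theorems assumed $k=o(n)$ and a Lyapunov condition. Our bound
holds without such assumptions and shows exactly what must be added.

The paper is organized as follows. Section \ref{sec:background} recalls the estimators.
Section \ref{sec:main} states the remainder bound and the consistency theorem and gives
two counterexamples to the uncorrected statement. Section \ref{sec:discussion} compares
the argument with the earlier one. Complete proofs are in the two appendices.

\section{Background of the Pseudo Infinitesimal Jackknife ($\sij$)}
\label{sec:background}

Let $X_1,\dots,X_n$ be i.i.d., with $n\ge2$, and let $s(x_1,\dots,x_k;\omega)$ be a
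square integrable kernel that is symmetric in its $k\le n$ data arguments. The kernel,
its order and the law of the data may all depend on $n$. Throughout, $S$ is a
$k$-element subset of $\{1,\dots,n\}$ and $s_S=s(X_S;\omega_S)$, where the $\omega_S$
are i.i.d.\ and independent of the data. Let the $\rho_S$ be independent Bernoulli
variables, independent of everything else, with mean $p=N/\binom nk\in(0,1]$. The
generalized U-statistic of \cite{PCM} is the average of those $s_S$ for which
$\rho_S=1$. It is complete if $p=1$, and we then denote it by $\ru$.

We write $\E_*$ for the average over all $S$ with the other variables held fixed, so
that $\ru=\E_*[s_S]$. We write $w_S\in\{0,1\}^n$ for the indicator vector of $S$.

\begin{definition}[\cite{PMS}]
Let $e_i$ be the average of $s_S$ over the sets $S$ containing $i$, let $s_0=\ru$, and
let
\[
\hat e_i=\frac{n}{Nk}\sum_{S\ni i}\rho_Ss_S,\qquad
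\hat s_0=\frac1N\sum_S\rho_Ss_S .
\]
The complete and incomplete pseudo-IJ estimators are
\[
\sij=\frac{k^2}{n^2}\sum_{i=1}^n(e_i-s_0)^2,\qquad
\hsij=\frac{k^2}{n^2}\sum_{i=1}^n(\hat e_i-\hat s_0)^2 .
\]
\end{definition}

\noindent The two agree when $p=1$. Now put
\[
\theta=\E[s_S],\qquad g_i=\E[s_S\mid X_i]-\theta\quad(i\in S),\qquad
\zeta_1=\E[g_1^2],\qquad \zeta_k=\V(s_S),
\]
and assume $\zeta_1>0$. (Our $\zeta_1$ is the $\zeta_{1,\omega}$ of \cite{PMS}.) The
only decomposition we use is the H\'ajek projection,
\begin{equation}\label{eq:hajek}
s_S=\theta+\sum_{i\in S}g_i+r_S .
\end{equation}
By the definition of $g_i$ and independence, $\E[r_S\mid X_i]=0$ for every $i$. Hence
$r_S$ is uncorrelated with every $g_i$, and
\[
\tau^2:=\E[r_S^2]=\zeta_k-k\zeta_1 .
\]
The variance to be estimated and the measure of nonlinearity used in \cite{PMS} are
\[
\sigma^2=\frac{k^2}{n}\zeta_1,\qquad
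\delta=\frac kn\Big(\frac{\zeta_k}{k\zeta_1}-1\Big)=\frac{\tau^2}{n\zeta_1}.
\]
Finally, we abbreviate $q=k/n$, $\kappa=(n-k)/(n-1)\le1$ and $\lambda=q\kappa$.

\begin{remark}\label{rem:k1}
When $k=1$ we regard $\omega_{\{i\}}$ as part of $X_i$, so that $r_S=0$ and $\delta=0$.
This loses no generality in Theorem \ref{thm:main} below. In part (a), neither $\sij$
nor $\ru$ is changed. The hypotheses of part (b) rule out $k=1$ for large $n$, with or
without this convention, because $k=1$ gives $n/(Nk\zeta_1)\ge1/\zeta_k$.
\end{remark}

\section{Pseudo Infinitesimal Jackknife for U-statistics}
\label{sec:main}

\subsection{The Estimator as a Squared Length}

For any array $h=(h_S)$, define the vector
\[
C(h)=\E_*\big[h_S\,(w_S-q\one)\big]\in\mathbb R^n .
\]
The map $C$ is linear, and the coordinates of $C(h)$ sum to zero. The $i$th coordinates
of $C(s)$ and of $\hat C:=C(\rho s/p)$ are $q(e_i-s_0)$ and $q(\hat e_i-\hat s_0)$.
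Therefore
\begin{equation}\label{eq:length}
\sij=\|C(s)\|^2,\qquad \hsij=\|\hat C\|^2 .
\end{equation}
If $k=n$, then $C=0$. If $k<n$, a uniformly chosen $S$ contains $i$ but not $j$ with
probability $\lambda$, and so for $i\ne j$
\begin{equation}\label{eq:swap}
C_i(h)-C_j(h)=\lambda D_{ij}(h),\qquad
D_{ij}(h):=\operatorname*{ave}_{A}\big(h_{A\cup\{i\}}-h_{A\cup\{j\}}\big),
\end{equation}
where the average is over all $(k-1)$-element sets $A$ that avoid $i$ and $j$. We call
$D_{ij}$ the swap effect. A linear array has swap effects $a_i-a_j$, and a vector with
zero sum is determined by its differences, so
\begin{equation}\label{eq:linear}
h_S=c+\sum_{i\in S}a_i\quad\Longrightarrow\quad C(h)=\lambda(a-\bar a\one).
\end{equation}

\begin{remark}
The same vector accounts for the bootstrap identities in Theorem 1 of \cite{PMS}. There
$w$ counts $n$ uniform draws, and summing over the draws gives $\E_*[s^*w_j]=e_j$. Thus
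$C=\cov_*(s^*,w)=(e_j-s_0)_j$. This vector has zero sum, so it is fixed by
$\cov_*(w)=I-\one\one^T/n$. It therefore solves the normal equations for the regression
of $s^*-s_0$ on $w$, and the fitted value $\langle C,w\rangle$ has variance $\|C\|^2$.
\end{remark}

\subsection{The Size of the Remainder}

By \eqref{eq:hajek} and \eqref{eq:linear}, the only part of $C(s)$ that is not explicit
is $C(r)$. The following result controls it and is the main step of the argument.

\begin{proposition}\label{prop:key}
If $2\le k\le n/2$, then $\E[D_{12}(r)^2]\le16\tau^2/n$. Moreover, for all
$1\le k\le n$,
\[
\E\|C(r)\|^2\le 8q^2\tau^2=8\sigma^2\delta .
\]
\end{proposition}

The proof by pairs and blocks is given in Appendix \ref{app:key}. The order $\tau^2/n$
cannot be improved. If the $X_i$ are fair signs and $r_S$ is the sum of $X_iX_j$ over
the pairs in $S$, then $D_{12}(r)=\frac{k-1}{n-2}(X_1-X_2)\sum_{l\ge3}X_l$, which has
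second moment $\frac{4(k-1)}{k(n-2)}\tau^2$.

\subsection{The Consistency of $\sij$}

We can now compare the estimator with an average of i.i.d.\ variables. Let
\[
Q=\frac1n\sum_{i=1}^n\frac{g_i^2}{\zeta_1},\qquad
\eta=(1-p)\,\frac{n(\theta^2+\zeta_k)}{Nk\zeta_1},
\]
and note that $\eta=0$ in the complete case.

\begin{theorem}\label{thm:finite}
For all $1\le k\le n$ and $0<N\le\binom nk$,
\begin{equation}\label{eq:finite}
\bigg\{\E\Big[\Big(\sqrt{\hsij/\sigma^2}-\kappa\sqrt Q\Big)^2\Big]\bigg\}^{1/2}
\le\frac1{\sqrt n}+\sqrt{8\delta}+\sqrt\eta .
\end{equation}
In addition,
\begin{equation}\label{eq:var}
1\le\frac{\V(\ru)}{\sigma^2}\le1+\frac{8\delta}{(1-q)^2},
\end{equation}
where the upper bound requires $k<n$.
\end{theorem}

The three terms in \eqref{eq:finite} come from centering, from nonlinearity and from
Monte Carlo error. Once they vanish, consistency depends only on whether $\kappa\to1$
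and $Q\pto1$. These two requirements amount to
\begin{itemize}
\item[(C1)] $k/n\to0$;
\item[(C2)] $\zeta_1^{-1}\,\E\big[g_1^2\,1\{g_1^2>\epsilon n\zeta_1\}\big]\to0$ for
every $\epsilon>0$.
\end{itemize}
The hypotheses and conclusions in the next theorem are those of Theorems 6 and 7 of
\cite{PMS}.

\begin{theorem}\label{thm:main}
Suppose that $\frac kn\big(\frac{\zeta_k}{k\zeta_1}-1\big)\to0$.
\begin{itemize}
\item[(a)] We have $\sij/\V(\ru)\pto1$ if and only if (C1) and (C2) hold.
\item[(b)] Suppose also that $\theta$ and $\zeta_k$ are bounded and that
$\frac{n}{Nk\zeta_1}\to0$. Then $\hsij\big/\big(\frac{k^2}{n}\zeta_1\big)\pto1$ if and
only if (C1) and (C2) hold.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (C2) is Lindeberg's condition for the H\'ajek projection. It holds when the
kernel and the law of the data are fixed, and it follows from the Lyapunov condition in
\cite{Juergens}. Under (C1) and $\delta\to0$, it is also automatic for uniformly bounded
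kernels with $\zeta_k$ bounded away from zero, since then
$n\zeta_1=\zeta_k/(\delta+q)\to\infty$.
\end{remark}

The confidence interval in Corollary 1 of \cite{PMS} contains the factor $n/(n-k)$,
which offsets $\kappa$. It therefore remains valid when (C1) is relaxed.

\begin{corollary}\label{cor:ci}
If $\delta\to0$, $\limsup k/n<1$ and (C2) holds, then the interval
$\ru\pm z_{\alpha/2}\frac{n}{n-k}\sqrt{\sij}$ covers $\theta$ with probability tending
to $1-\alpha$.
\end{corollary}

The proofs of these three results are in Appendix \ref{app:main}. We end the section by
showing that neither (C1) nor (C2) follows from the other assumptions. In both examples
the kernel is linear, $\theta=0$, $\zeta_k=k\zeta_1=1$ and $N=n^2$, so all of the
hypotheses stated in \cite{PMS} hold for large $n$.

\medskip
\noindent\textbf{Example 1: Half Samples.}
Let the $X_i$ be fair signs, $k=\lfloor n/2\rfloor$ and $s=k^{-1/2}\sum_ix_i$. Then
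$Q=1$, $\V(\ru)=\sigma^2$ and $\kappa\to1/2$. By \eqref{eq:finite}, both ratios in
Theorem \ref{thm:main} converge to $1/4$.

\medskip
\noindent\textbf{Example 2: Rare Observations.}
Let the $X_i$ be uniform on $[0,1]$, $k=\lfloor\sqrt n\rfloor$ and
$s=\sqrt k\sum_i\psi(x_i)$. Here $\psi(x)=1$ if $x<1/(2k^2)$, $\psi(x)=-1$ if
$x>1-1/(2k^2)$, and $\psi(x)=0$ otherwise. Condition (C1) holds. However, with
probability $(1-k^{-2})^n\to e^{-1}$ every $\psi(X_i)$ is zero, and then both estimators
are zero.

\section{Discussion}
\label{sec:discussion}

The proof in \cite{PMS} defines kernels of all orders recursively, expands $e_i-s_0$ in
them, and evaluates and bounds the second moment of each order. It then extends the
decomposition to include $\omega$, applies it again to the kernel $\rho s/p$, and
separately controls the random number of subsamples containing each observation. Here
the expansion is replaced by two short steps, one using pairs and one using blocks.
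Those steps apply to randomized kernels as they stand. Incompleteness costs a single
variance calculation, and \eqref{eq:length} lets the triangle inequality absorb all
cross terms.

The H-decomposition still gives something that our argument does not, namely the exact
bias of $\sij$ order by order (Theorem 5 of \cite{PMS}) and with it better constants.
Consistency does not require that information. It would be interesting to know whether
pairs and blocks also give a short treatment of the delete-$d$ jackknife.

\appendix

\section{Proof of the Remainder Bound}
\label{app:key}

\proofof{Proposition \ref{prop:key}}
If $k=1$, then $r=0$ by Remark \ref{rem:k1}. Suppose next that $2\le k\le n/2$. Note
that relabeling the indices $1,\dots,n$ does not change the law of the array $(r_S)$.

\smallskip
\noindent\emph{Step 1: Pairs.}
Take the pair $(1,2)$ together with a list $M$ of $k-1$ further ordered pairs, with all
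$2k$ indices distinct. For $\xi\in\{-1,1\}^k$, let $S(\xi)$ contain the first member of
the $a$th pair if $\xi_a=1$, and the second member otherwise. Put
\[
Z_a=2^{-k}\sum_\xi\xi_a\,r_{S(\xi)},\qquad a=1,\dots,k .
\]
The functions $\xi_1,\dots,\xi_k$ are orthonormal under the uniform law on
$\{-1,1\}^k$, so Bessel's inequality gives
$\sum_aZ_a^2\le2^{-k}\sum_\xi r_{S(\xi)}^2$. By relabeling, the $Z_a$ all have the same
law. Taking expectations and writing $Z(M)$ for $Z_1$, we obtain
\[
\E[Z(M)^2]\le\tau^2/k .
\]
Note that $2Z(M)$ is the average of $r_{A\cup\{1\}}-r_{A\cup\{2\}}$ over the sets $A$
that contain one index from each pair in $M$.

\smallskip
\noindent\emph{Step 2: Blocks.}
Let $b=\lfloor n/(2k)\rfloor$, so that $b\ge n/(4k)$ and $b(2k-2)\le n-2$. From the
start of any ordering of $\{3,\dots,n\}$, cut $b$ consecutive lists $M_1,\dots,M_b$ of
$k-1$ pairs each, and put $\bar Z=b^{-1}\sum_tZ(M_t)$. Given $(X_1,X_2)$, the $Z(M_t)$
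are independent, because they involve disjoint sets of the other observations and,
since $k\ge2$, different $\omega_S$. They also have conditional mean zero, because each
$S(\xi)$ contains only one of $1$ and $2$, and $\E[r_S\mid X_i]=0$. They are therefore
orthogonal, and
\[
\E[\bar Z^2]\le\frac{\tau^2}{kb}\le\frac{4\tau^2}{n}.
\]
Now average $2\bar Z$ over all orderings of $\{3,\dots,n\}$. By symmetry every set $A$
receives the same weight, so the result is $D_{12}(r)$. Jensen's inequality gives
$\E[D_{12}(r)^2]\le16\tau^2/n$.

\smallskip
The coordinates of $C(r)$ sum to zero, so by \eqref{eq:swap} and relabeling,
\[
\E\|C(r)\|^2=\frac1n\sum_{i<j}\E\big[(C_i(r)-C_j(r))^2\big]
=\frac{n-1}2\,\lambda^2\,\E[D_{12}(r)^2]\le8q^2\tau^2 .
\]

It remains to treat $k>n/2$, a range that is not needed for the sufficiency part of
Theorem \ref{thm:main}. Here the simpler bound behind \cite{SBW} is enough. Let
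$a=C(r)$. Since $\bar a=0$, \eqref{eq:linear} gives
$\E_*[\langle a,w_S\rangle^2]=\lambda\|a\|^2$. By the Cauchy--Schwarz inequality,
\[
\|a\|^2=\E_*[r_S\langle a,w_S\rangle]\le\big(\lambda\,\E_*[r_S^2]\big)^{1/2}\|a\| .
\]
Hence $\E\|C(r)\|^2\le\lambda\tau^2\le q\tau^2\le2q^2\tau^2$. \done

\section{Proofs of the Consistency Results}
\label{app:main}

\proofof{Theorem \ref{thm:finite}}
Let $g=(g_1,\dots,g_n)$. By \eqref{eq:hajek} and \eqref{eq:linear},
\begin{equation}\label{eq:three}
\hat C-\lambda g=-\lambda\bar g\one+C(r)
+\frac1N\sum_S(\rho_S-p)\,s_S\,(w_S-q\one).
\end{equation}
The first term on the right has mean squared length $\lambda^2\zeta_1\le\sigma^2/n$.
The second has mean squared length at most $8\sigma^2\delta$, by Proposition
\ref{prop:key}. The third is the Monte Carlo error (compare \cite{WHE}). Its summands
are orthogonal and $\|w_S-q\one\|^2\le k$, so its mean squared length is at most
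\[
\frac1{N^2}\binom nk\,p(1-p)\,k\,\E[s_S^2]
=(1-p)\frac kN(\theta^2+\zeta_k)=\sigma^2\eta .
\]
Since $\|\hat C\|^2=\hsij$ and $\|\lambda g\|=\sigma\kappa\sqrt Q$, the triangle
inequality gives \eqref{eq:finite}.

For \eqref{eq:var}, average \eqref{eq:hajek} over $S$ to get
\begin{equation}\label{eq:U}
\ru=\theta+q\sum_ig_i+R,\qquad R=\E_*[r_S].
\end{equation}
As $R$ is uncorrelated with each $g_i$, we have $\V(\ru)=\sigma^2+\E[R^2]$, which is the
lower bound. For the upper bound we use the Efron--Stein inequality \cite{ES}, whose
martingale proof \cite{BLM} we include. Let $R_{-i}$ be the average of $r_S$ over the
sets that avoid $i$. Writing $w_{S,i}-q=(1-q)-(1-w_{S,i})$ shows that
$C_i(r)=(1-q)(R-R_{-i})$. The variables $Y_i=(X_i,(\omega_S)_{\max S=i})$ are
independent, and $R_{-i}$ does not involve $Y_i$. Thus the orthogonal projection
$\Delta_i=\E[\,\cdot\mid Y_1,\dots,Y_i]-\E[\,\cdot\mid Y_1,\dots,Y_{i-1}]$ sends
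$R_{-i}$ to zero, and
\begin{equation}\label{eq:R}
\E[R^2]=\sum_i\E[(\Delta_iR)^2]\le\sum_i\E[(R-R_{-i})^2]
=\frac{\E\|C(r)\|^2}{(1-q)^2}\le\frac{8\sigma^2\delta}{(1-q)^2}.
\end{equation}
\done

\medskip
To pass to the limit we need a classical weak law for nonnegative arrays, which goes
back to Raikov (see \cite{GK}). We prove it for completeness.

\begin{lemma}\label{lem:lln}
$Q\pto1$ if and only if (C2) holds.
\end{lemma}

\begin{proof}
Let $W=g_1^2/\zeta_1$, so that $\E[W]=1$, and let $\phi(x)=e^{-x}-1+x\in[0,x]$ for
$x\ge0$. We have $Q\pto1$ if and only if $\E[e^{-tQ}]\to e^{-t}$ for $t=1,2$, because
these two limits give $\E[(e^{-Q}-e^{-1})^2]\to0$. Now
\[
\E[e^{-tQ}]=\Big(1-\frac tn+\E[\phi(tW/n)]\Big)^n,
\]
which tends to $e^{-t}$ if and only if $n\E[\phi(tW/n)]\to0$. For fixed $t>0$,
$\phi(tx)$ lies between two positive multiples of $\min(x,x^2)$. So the condition is
$\E[W\min(1,W/n)]\to0$. For $0<\epsilon<1$ this expectation lies between
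$\epsilon L_\epsilon$ and $\epsilon+L_\epsilon$, where
$L_\epsilon=\E[W1\{W>\epsilon n\}]$. It therefore tends to zero exactly when (C2) holds.
\end{proof}

\proofof{Theorem \ref{thm:main}}
In part (a), take $p=1$ and $v=\V(\ru)/\sigma^2$. In part (b), take $v=1$. In both
cases $v\ge1$, $\delta\to0$ and $\eta\to0$, so by \eqref{eq:finite} the convergence in
question is equivalent to
\begin{equation}\label{eq:equiv}
\kappa^2Q/v\pto1 .
\end{equation}
If (C1) and (C2) hold, then $\kappa\to1$, $v\to1$ by \eqref{eq:var}, and $Q\pto1$ by
Lemma \ref{lem:lln}. This gives \eqref{eq:equiv}.

Conversely, assume \eqref{eq:equiv}. Since $\E[Q]=1$, Fatou's lemma gives
$\liminf\kappa^2/v\ge1$. As $\kappa\le1\le v$, both $\kappa$ and $v$ tend to one. The
first of these limits is (C1). It follows that $Q\pto1$, and Lemma \ref{lem:lln} gives
(C2). \done

\proofof{Corollary \ref{cor:ci}}
By (C2) and Lindeberg's central limit theorem, $q\sum_ig_i/\sigma$ is asymptotically
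standard normal. By \eqref{eq:U} and \eqref{eq:R}, so is $(\ru-\theta)/\sigma$. Since
$n/(n-k)$ is bounded, \eqref{eq:finite} and Lemma \ref{lem:lln} give
\[
\frac{n}{n-k}\,\frac{\sqrt{\sij}}{\sigma}=\frac{n}{n-1}\sqrt Q+o_p(1)\pto1 .
\]
The result follows from Slutsky's lemma. \done

\end{document}
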